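# The worst-case number of column exchanges in locally maximum volume search

Claude

*Autonomous unpublished manuscript*

**Summary**

We determine how many column exchanges are needed to reach a locally maximum volume submatrix with $r$ rows and $n\ge r$ columns, when each exchange must increase the squared volume by a fixed factor $c>1$. For the greedy algorithm, the worst case is $r\log_c\frac{n}{n-r+1}+O(r\log\log r)$. The upper bound holds from every nondegenerate starting submatrix, however small its volume. The lower bound holds after column pivoting and for every rule of choosing exchanges. In particular, the logarithm in the known estimates for maxvol and strong rank-revealing QR cannot be removed.

**KEYWORDS:** subset selection, locally maximum volume, rank-revealing QR, lower bounds, Chebyshev polynomials

## 1 | INTRODUCTION

A standard way to select $n$ representative columns of a matrix $R\in\mathbb R^{r\times N}$ is to exchange them one at a time while the volume grows. Write $R_{\mathcal I}$ for the submatrix with column set $\mathcal I$, $|\mathcal I|=n$. Its volume $\mathcal V(R_{\mathcal I})$ is the product of its $\min(n,r)$ singular values. We call $\mathcal I$ nondegenerate if this volume is positive.

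**Definition 1.** An *exchange* replaces one index of a nondegenerate set $\mathcal I$ by an index outside $\mathcal I$. Its *gain* is the factor by which it multiplies $\mathcal V^2$. Given $c>1$, an exchange is *admissible* if its gain exceeds $c$.

A submatrix with no admissible exchange has $\sqrt c$-locally maximum volume. Osinsky's algorithm dominant [1] finds one by repeatedly making an admissible exchange of largest gain. For $n=r$ this is maxvol [2]. For $n<r$ it is the exchange loop of strong rank-revealing QR (RRQR) [3] with the greedy choice of pivots. Local maximality is, in a precise sense, necessary and sufficient for revealing the rank with bounded coefficients [4].

Call a starting set *pivoted* if it contains the columns selected by QR with column pivoting. Osinsky proved that dominant makes at most $2r\log_c n$ exchanges from a pivoted start. His count allows every exchange to gain as little as possible, even when the volume is very far from its maximum. His experiments show far fewer exchanges: at most seven for $n=r=50$. This raises two questions. Can so many small exchanges really be forced? And how much of the bound is owed to the pivoted start?

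Put
$$\kappa=\frac{n}{n-r+1}\in[1,r].$$
We show that, for fixed $c>1$ and all $n\ge r\ge3$, the largest possible number of exchanges is
$$r\log_c\kappa+O(r\log\log r).\tag{1}$$
The formula is the same for pivoted and arbitrary starts. Its leading term decreases with $n$, whereas the bound in [1] increases.

Our main construction is a matrix on which exactly one exchange is admissible at each step, so the lower bound applies to every exchange rule. All statements concern exact arithmetic.

## 2 | KNOWN BOUNDS FOR THE NUMBER OF EXCHANGES

Table 1 lists earlier estimates, converted to the convention of definition 1.

**Table 1** Bounds on the number of exchanges. In the last two rows $c$ is fixed.

| Source | Columns | Start | Number of exchanges |
|---|---|---|---|
| Strong RRQR [3] | $n\le r$ | built column by column | $\le n\log_cN$ |
| maxvol [2] | $n=r$ | arbitrary | $\le2\log_c(\mathcal V_{\max}/\mathcal V_{\rm start})$ |
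| Proposition 3 of [1] | $n\ge r$ | pivoted | $\le2r\log_cn$ |
| Equation (6) of [5] | $n\ge r$ | pivoted | $\le r\log_c(en)$ |
| Theorem 3 of [5] | $n\ge r$ | built in $O(n+r\log\log r)$ extra steps | $O(r/\log c)$ |
| NEW BOUNDS | | | |
| Theorem 1 | $n\ge r$ | arbitrary | $\le r\log_c\kappa+O(r\log\log r)$ |
| Theorem 3 (worst case) | $n\ge r$ | pivoted | $\ge r\log_c\kappa-O(r\log\log r)$ |

The closest work is that of Osinsky and Kozyrev [5]. They show that column pivoting loses at most a factor $r^{r/2}$ in volume. Thus, for $n=r$, any rule stops within $r\log_cr$ exchanges from a pivoted start. They also compare local and global maxima, extending a result of Madan et al. [6], and deduce that the logarithm of a large volume deficit contracts geometrically. A contraction of this kind appears in Khachiyan's work [7].

We use the last two ideas. For pivoted starts and $n\le2r-1$, the argument of [5] already yields the upper bound in (1). Theorem 1 removes both restrictions. Independence of the start has analogues for steepest ascent on valuated matroids [8] and for random exchange walks [9].

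Examples in which column pivoting loses much volume are known [10, 11]. They do not bound the number of exchanges, since at most $r$ exchanges connect any two square submatrices. We know of no earlier superlinear lower bound for fixed $c>1$. Our construction uses the small entries of Chebyshev polynomials of a random matrix, a phenomenon familiar from non-backtracking walks [12]. As in [11], graded rows control the pivoting order.

## 3 | SEARCH FROM AN ARBITRARY SUBMATRIX

Let $n\ge r$. For a nondegenerate set $\mathcal I$, put $M_{\mathcal I}=R_{\mathcal I}R_{\mathcal I}^T$, $C=R_{\mathcal I}^+R$ and $l_j=\|C_{:,j}\|_2^2$. We index the rows of $C$ by $\mathcal I$. Then
$$C_{ij}=R_{:,i}^TM_{\mathcal I}^{-1}R_{:,j},\qquad l_j=R_{:,j}^TM_{\mathcal I}^{-1}R_{:,j},\qquad\sum_{i\in\mathcal I}l_i=r.$$

**Lemma 1** ([1])**.** The gain of replacing $i\in\mathcal I$ by $j\notin\mathcal I$ is
$$B_{ij}=C_{ij}^2+(1+l_j)(1-l_i).$$
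In particular, $B_{ij}=C_{ij}^2$ when $n=r$.

We first need a version of theorem 2 of [5] that accounts for the distance between two sets.

**Lemma 2.** Let $j$ maximize $l_j$ outside $\mathcal I$, and let $b\ge1$ satisfy $B_{ij}\le b$ for all $i\in\mathcal I$. If $|\mathcal J|=n$ and $|\mathcal J\setminus\mathcal I|\le h$, then
$$\|R_{\mathcal I}^+R_{\mathcal J}\|_F^2\le\kappa r+(b-1)(\kappa r+h).$$

*Proof.* The numbers $\Delta_i=l_il_j-C_{ij}^2$, $i\in\mathcal I$, are nonnegative by the Cauchy–Schwarz inequality, and their sum is $(r-1)l_j$. By lemma 1,
$$l_j-l_i\le b-1+\Delta_i.$$
Summing over $\mathcal I$ gives $l_j\le(r+n(b-1))/(n-r+1)$. Summing only over $\mathcal I\setminus\mathcal J$ gives
$$\sum_{k\in\mathcal J}l_k\le r+\sum_{i\in\mathcal I\setminus\mathcal J}(l_j-l_i)\le r+h(b-1)+(r-1)l_j.$$
Substitute the bound on $l_j$ and use $r+(r-1)r/(n-r+1)=\kappa r$. □

The next lemma lets the first $r$ exchanges take the place of column pivoting.

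**Lemma 3.** Let $\mathcal I_0,\dots,\mathcal I_{r-1}$ be nondegenerate sets, each obtained from the previous one by an exchange. For any set $\mathcal J$ of $n$ columns,
$$\frac{\mathcal V^2(R_{\mathcal J})}{\mathcal V^2(R_{\mathcal I_0})}\le\prod_{t=0}^{r-1}\|R_{\mathcal I_t}^+R_{\mathcal J}\|_2^2.$$

*Proof.* The left side is the product of the eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of $M_{\mathcal I_0}^{-1}M_{\mathcal J}$. The vectors orthogonal to all columns in $\mathcal I_t\setminus\mathcal I_0$ form a subspace $E_t$ of codimension at most $t$. On $E_t$ we have $x^TM_{\mathcal I_t}x\le x^TM_{\mathcal I_0}x$. By the Courant–Fischer theorem,
$$\lambda_{t+1}\le\max_{0\ne x\in E_t}\frac{x^TM_{\mathcal J}x}{x^TM_{\mathcal I_0}x}\le\max_{x\ne0}\frac{x^TM_{\mathcal J}x}{x^TM_{\mathcal I_t}x}=\|R_{\mathcal I_t}^+R_{\mathcal J}\|_2^2.\qquad\square$$

**Theorem 1.** Let $n\ge r\ge3$ and $c>1$. From any nondegenerate start, the number $s$ of exchanges made by dominant satisfies
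$$s\le\Bigl(1+\frac1\kappa\Bigr)\,r\,\bigl(\log_c(8\kappa)+\ln\ln r+3\bigr).$$

*Proof.* The run $\mathcal I_0,\dots,\mathcal I_s$ is finite because the volume increases. We may assume $s>r$. Let $b_t$ be the gain of the step from $\mathcal I_t$ to $\mathcal I_{t+1}$, and put
$$w=1+\frac s{\kappa r},\qquad g_t=\frac1\kappa\left(\frac{\mathcal V(R_{\mathcal I_s})}{\mathcal V(R_{\mathcal I_t})}\right)^{2/r}.$$
Thus $g_{t+1}=g_tb_t^{-1/r}$. For $t<s$, the arithmetic–geometric mean inequality and lemma 2 with $h=s$ give
$$g_t\le\frac{\|R_{\mathcal I_t}^+R_{\mathcal I_s}\|_F^2}{\kappa r}\le1+(b_t-1)w\le wb_t.\tag{2}$$
We divide the run into four stages, some of which may be empty.

1. By lemma 3 and (2), $(\kappa g_0)^r\le\prod_{t<r}(\kappa rwb_t)$. Hence $g_r\le rw$.

2. By (2), $g_{t+1}/w\le(g_t/w)^{1-1/r}$. After at most $\lceil r\ln\ln r\rceil$ further steps, $g_t\le ew$.

3. While $8\le g_t\le ew$, put $v_t=w/g_t\in[1/e,w/8]$. From (2) we get $b_t\ge1+1/(2v_t)$. Since $v\ln(1+1/(2v))$ increases with $v$,
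$$v_{t+1}-v_t\ge\frac{v_t}r\ln\Bigl(1+\frac1{2v_t}\Bigr)\ge\frac{\ln(1+e/2)}{er}>\frac1{4r}.$$
This stage therefore has at most $rw/2+1$ steps.

4. Once $g_t<8$, the product of the remaining gains is less than $(8\kappa)^r$. At most $r\log_c(8\kappa)$ steps remain.

Adding the four counts,
$$s\le\frac s{2\kappa}+\frac{3r}2+2+r\ln\ln r+r\log_c(8\kappa).$$
The claim follows from $(1-\frac1{2\kappa})^{-1}\le1+\frac1\kappa$. □

The same approach covers strong RRQR, where fewer than $r$ columns are selected.

**Theorem 2.** Let $3\le n<r$ and $c>1$. From any nondegenerate start, the largest-gain rule makes at most $n\log_c(en)+n\ln\ln n+O(n)$ exchanges, with an absolute implied constant.

*Proof.* Assume $s>n$, keep the notation $\mathcal I_t,b_t$, and put $g_t=n^{-1}(\mathcal V(R_{\mathcal I_s})/\mathcal V(R_{\mathcal I_t}))^{2/n}$.

Fix $t<s$ and write $\hat R=R_{\mathcal I_t}$. For an unselected column $j$, let $x=\hat R^+R_{:,j}$ and $\gamma=\|R_{:,j}-\hat Rx\|_2$. Lemma 3.1 of [3] states that the gain of replacing $i$ by $j$ is $x_i^2+\gamma^2((\hat R^T\hat R)^{-1})_{ii}$. Summing over $i$ gives $\|x\|_2^2+\gamma^2/\sigma^2\le nb_t$, where $\sigma=\sigma_n(\hat R)$.

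Let $Z=[\hat R\ \ \sigma Q_\perp]$, where $Q_\perp$ is an orthonormal basis of the orthogonal complement of the range of $\hat R$. Every column of $R$ then equals $Zy$ with $\|y\|_2^2\le nb_t$. The $n$ largest singular values of $Z$ are those of $\hat R$, so Hadamard's inequality gives $\mathcal V^2(R_{\mathcal I_s})\le(nb_t)^n\mathcal V^2(\hat R)$. Thus $g_t\le b_t$ and
$$g_{t+1}\le g_t^{1-1/n}.\tag{3}$$

To bound $g_n$, take a standard Gaussian matrix $\Omega\in\mathbb R^{n\times r}$. For a nondegenerate set $\mathcal S$,
$$\det(\Omega R_{\mathcal S})^2=n!\,\xi_{\mathcal S}\,\mathcal V^2(R_{\mathcal S}),$$
where $\xi_{\mathcal S}$ is distributed as a product of independent variables $\chi_i^2/i$, $1\le i\le n$. Hence $\mathbb E\xi_{\mathcal S}=1$ and $\mathbb E\xi_{\mathcal S}^{-1/4}=\prod_i(1+O(1/i))=n^{O(1)}$.

Consider $\mathcal I_s$, the sets $\mathcal I_t$ with $t<n$, and all sets obtained from the latter by one exchange that brings in an index of $\mathcal I_s$. There are at most $2n^3$ such sets. By Markov's inequality, some $\Omega$ gives $n^{-q}\le\xi_{\mathcal S}\le n^q$ for all the nondegenerate ones, where $q$ is an absolute constant. Degenerate sets stay degenerate.

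By Cramer's rule, the squared entries of $(\Omega R_{\mathcal I_t})^{-1}\Omega R_{\mathcal I_s}$ are at most $n^{2q}b_t$ for $t<n$. Lemma 3, applied to $\Omega R$, now gives
$$(ng_0)^n\le n^{2q}\prod_{t<n}\bigl(n^{2q+2}b_t\bigr).$$
So $g_n\le n^{O(1)}$. By (3), $g_t\le e$ after $n\ln\ln n+O(n)$ steps, and at most $n\log_c(en)$ steps then remain. □

## 4 | MATRICES WITH A SINGLE LONG EXCHANGE PATH

We now construct a matrix in which the selected columns form a window that can only move one position to the right. Columns far ahead of the window will be long, but their coefficients will be spread so evenly that none of them can enter.

For a symmetric matrix $A\in\mathbb R^{m\times m}$, define Chebyshev polynomials of the second kind by
$$U_{-1}=0,\qquad U_0=I,\qquad U_{j+1}+U_{j-1}=AU_j\quad(j\in\mathbb Z).$$
Then $U_1=A$, $U_2=A^2-I$ and $U_{-j}=-U_{j-2}$. Let $P_k$ be the projector onto the first $k$ coordinates, and let $\|\cdot\|_{\max}$ denote the largest modulus of an entry. The following lemma is proved in appendix A.

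**Lemma 4.** There is an absolute constant $K_0$ with the following property. For integers $m\ge4$ and $T\ge2$, put $\varepsilon=K_0m^{-1/2}\ln^{5/2}(mT)$. Then some symmetric $A\in\mathbb R^{m\times m}$ without zero entries satisfies:

(a) $\|U_j\|_{\max}<\varepsilon$ for $1\le j\le T$;

(b) $\|AP_kU_j-\frac kmAU_j\|_{\max}<\varepsilon$ for $0\le j\le T$ and $0\le k\le m$;

(c) $\|A\|_2<2$, and every column of $U_0,\dots,U_T$ has length less than $6$.

By a *window* we mean a set of $2m$ consecutive columns.

**Proposition 1.** Let $m,T,\varepsilon$ be as in lemma 4, put $\rho=c^{1/4}$, and assume $2\rho^T\varepsilon\le1$. There is a matrix $X\in\mathbb R^{2m\times(T+1)m}$ such that:

1. Column pivoting selects the first window.
2. All windows are nondegenerate, and the last has no admissible exchange. In every other window, the only admissible exchange replaces its first column by the column just after the window.
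3. For every window, all $l_j$ are less than $360\rho^{2T}$.

*Proof.* **The unperturbed matrix.** Start with $X=[X_0\ X_1\ \cdots\ X_T]$, where
$$X_t=\begin{bmatrix}\rho^tU_t\\ \rho^{t-1}U_{t-1}\end{bmatrix},\qquad\text{so that}\qquad X_{t+1}=\rho X_tA-\rho^2X_{t-1}.\tag{4}$$
For all integers $j$,
$$X_{t+j}=\rho^jX_tU_j-\rho^{j+1}X_{t-1}U_{j-1},\tag{5}$$
since both sides obey the same recurrence in $j$ and agree for $j=0,1$.

A window consists of the last $m-k$ columns of $X_{t-1}$, all of $X_t$, and the first $k$ columns of $X_{t+1}$. Here $1\le t<T$ and $0\le k<m$, or else $(t,k)=(T,0)$. Put $P=P_k$, $Q=I-P$ and $W=X_{t+1}P+X_{t-1}Q$. Up to column order, the window is $[X_t\ W]$. By (4),
$$X_{t-1}=\rho^{-1}X_tAP+W(Q-\rho^{-2}P).$$
Substituting into (5) gives $X_{t+j}=X_tF_j+WG_j$, where
$$F_j=\rho^j(U_j-APU_{j-1}),\qquad G_j=-\rho^{j+1}(Q-\rho^{-2}P)U_{j-1}.\tag{6}$$
In particular, the window spans the columns of the nonsingular matrix $[X_0\ X_1]$, so it is nondegenerate.

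The matrix $C$ of the window consists of blocks $F_j,G_j$ with $-T\le j\le T-1$. By (c), its columns have squared length less than $(18^2+6^2)\rho^{2T}=360\rho^{2T}$.

**The entries of $C$.** An exchange is admissible exactly when its entry exceeds $\rho^2$ in modulus. The identity $U_{-i}=-U_{i-2}$ extends (b) to all $U_i$ with $-T-2\le i\le T$. It extends (a) to the same range, except for $U_0=I$ and $U_{-2}=-I$.

Consequently $\|G_j\|_{\max}<\rho^T\varepsilon<1$ for $j\ne\pm1$. The two remaining blocks are
$$G_{-1}=Q-\rho^{-2}P,\qquad G_1=P-\rho^2Q.$$

Next put $\theta=k/m$. By (b) and the Chebyshev recurrence,
$$F_j=\rho^j\bigl((1-\theta)U_j-\theta U_{j-2}+E_j\bigr),\qquad\|E_j\|_{\max}<\varepsilon.$$
All entries of these blocks therefore have modulus less than $2\rho^T\varepsilon\le1$, except possibly the diagonal entries of
$$F_0=I,\qquad F_{-2}=\rho^{-2}(APA-I),\qquad F_2=\rho^2(AQA-I).$$
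The diagonals of $APA$ and $AQA$ are nonnegative. Their sum is the diagonal of $I+U_2$, whose entries are less than $2$. Moreover, the diagonal of $AQA$ is positive, because $Q\ne0$ and $A$ has no zero entries. So these exceptional entries have modulus strictly less than $\rho^2$.

We have shown that every entry of $C$ has modulus strictly less than $\rho^2$, apart from the $m-k$ entries $-\rho^2$ in $G_1$. The block $G_1$ does not occur for the last window.

**Making one exchange admissible.** For $0<\eta<1$, let $D$ be tridiagonal with
$$D_{11}=1+\frac{\eta^2}2,\qquad D_{ii}=1-\frac{\eta^2}2\ \ (i>1),\qquad D_{i,i+1}=-D_{i+1,i}=\eta.$$
Keep $X_0$ and $X_1$, and redefine the other blocks by
$$X_{t+1}=\rho X_tA-\rho^2X_{t-1}D.$$
For small $\eta$, nondegeneracy and all the strict inequalities above persist by continuity.

Modulo the range of $X_t$, we have $X_{t+1}=-\rho^2X_{t-1}D$. Hence the coefficients of the last $m-k$ columns of $X_{t+1}$ on the last $m-k$ columns of $X_{t-1}$ form the matrix $-\rho^2S_k$. Here $S_k$ is the Schur complement of the leading $k\times k$ block of $D$.

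Since $D$ is tridiagonal, $S_k$ agrees with the trailing block of $D$ except in its first diagonal entry $d_{k+1}$. These entries satisfy
$$d_1=1+\frac{\eta^2}2,\qquad d_{k+1}=1-\frac{\eta^2}2+\frac{\eta^2}{d_k}.$$
By induction, $1<d_k<2$. All other entries of $S_k$ have modulus less than $1$. This proves claims 2 and 3.

**Column pivoting.** The matrix $[X_0\ X_1]$ is upper triangular with unit diagonal. By (a) and (4), every other entry of $X$ has modulus less than $1$ when $\eta$ is small. Multiply row $i$ by $\delta^i$ with $\delta>0$; this changes none of the matrices $C$.

Once columns $1,\dots,i-1$ are selected, they span the first $i-1$ coordinates. The residual of column $j\ge i$ then has length $\delta^i(|X_{ij}|+O(\delta))$, where $X_{ij}$ is the entry before scaling. For small $\delta$, the largest residual is that of column $i$. This proves claim 1. □

For $n>r$, we add selected columns whose removal would cost too much volume.

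**Theorem 3.** There is an absolute constant $K$ with the following property. For $n\ge r\ge3$ and $c>1$, put
$$L=\ln\frac{rc}{c-1},\qquad\mu=\frac1K\min\Bigl\{\frac\kappa{\ln2\kappa},\ \frac r{L^5}\Bigr\}.$$
There exist an integer $s\ge r(\log_c\mu-1)$, a matrix $R\in\mathbb R^{r\times(n+s)}$ and a pivoted starting set for which the sequence of admissible exchanges is unique and ends after exactly $s$ steps.

*Proof.* If $\mu\le c$, take $s=0$. Otherwise, choosing $K$ large makes $\kappa$ exceed any prescribed constant, and in particular $n\le2r$. Put
$$p=n-r,\quad a=\Bigl\lceil\frac\kappa{\ln2\kappa}\Bigr\rceil,\quad m=\Bigl\lfloor\frac{r-pa}2\Bigr\rfloor,\quad\nu=e^4\mu,\quad T=\lfloor2\log_c\nu\rfloor\ge2.$$
Since $p+1=n/\kappa\le2r/\kappa$,
$$2m\ge r-(p+1)a\ge r\Bigl(1-\frac4{\ln2\kappa}\Bigr)\ge\frac r2.\tag{7}$$
Also $\rho^{2T}\le\nu\le\kappa\le r$. Using $\ln c\ge(c-1)/c$, we obtain $\ln(mT)\le2L$. For large $K$ it follows that
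$$4\rho^{2T}\varepsilon^2\le\frac{16\nu K_0^2(2L)^5}r\le1,\qquad361\nu\le a.$$
So proposition 1 applies.

Let $R$ be block diagonal. Its blocks are the matrix $X$, then $p$ copies of $[I_a\ \mathbf 1]\in\mathbb R^{a\times(a+1)}$, and a block $[1]$ if $r-pa$ is odd. Here $\mathbf 1$ is the vector of ones. Start from the first window of $X$ together with all columns of the other blocks. This set has $n$ elements. It is pivoted, because selecting a column in one block does not affect residuals in another.

All maximal minors of $[I_a\ \mathbf 1]$ equal $\pm1$, so each of its columns has $1-l_i=1/(a+1)$. The block $[1]$ has $l_i=1$. Thus, whenever the selected columns of $X$ form a window, an exchange removing a column outside $X$ has gain
$$B_{ij}=(1+l_j)(1-l_i)\le\frac{361\nu}{a+1}<1.$$
Exchanges inside $X$ have the same gains as in proposition 1. The sequence is therefore unique, and its length is $s=(T-1)m$. By (7) and $\nu\le\kappa$,
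$$s\ge2m(\log_c\nu-1)\ge r\Bigl(\log_c\nu-1-\frac4{\ln c}\Bigr)=r(\log_c\mu-1).\qquad\square$$

## 5 | RESULTS

**Corollary 1.** Fix $c>1$. The maximum number of exchanges made by the largest-gain rule, over all matrices and all nondegenerate starts, is
$$r\log_c\frac n{n-r+1}+O(r\log\log r)\qquad(n\ge r\ge3),$$
$$n\log_cn+O(n\log\log n)\qquad(3\le n<r).$$
The implied constants depend only on $c$. Both formulas remain true for pivoted starts, and their lower bounds hold for every exchange rule.

*Proof.* For $n\ge r$, combine theorems 1 and 3. In the first, $\kappa^{-1}\ln(8\kappa)$ is bounded. In the second, $\kappa\le r$ gives $\ln\mu\ge\ln\kappa-O(\log\log r)$. For $n<r$, use theorem 2 and append $r-n$ zero rows to the example with $n$ rows and $n$ selected columns. □

Table 2 gives several special cases of the three theorems.

**Table 2** Worst-case number of exchanges as $\min(n,r)\to\infty$. Unless stated otherwise, $c$ is fixed.

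| Method | Number of exchanges |
|---|---|
| Strong RRQR, $n<r$ | $(1+o(1))\,n\log_cn$ |
| maxvol, $n=r$ | $(1+o(1))\,r\log_cr$ |
| maxvol, $n=r$, $c=1+1/r$ | $(1+o(1))\,r^2\ln r$ |
| dominant, $n=r+\lfloor r^\alpha\rfloor$, $0<\alpha<1$ | $(1-\alpha+o(1))\,r\log_cr$ |
| dominant, $n\ge2r-1$ | $O(r\log\log r)$ |

These bounds also bear on the two algorithms of Osinsky and Kozyrev [5]. Their initialization passes through $2r-1$ columns and, for fixed $c$, leads to a square $\sqrt c$-local maximum in $O(r\log\log r)$ steps. Theorem 3 shows that this is a real improvement in the worst case. After column pivoting, no rule making only admissible exchanges of square submatrices can match it.

Their algorithm Dominant-split brings in the column with largest $l_j$ and makes the best exchange for that column, at cost $O(Nr)$. This is all that lemma 2 requires, so theorem 1 applies unchanged. From any nondegenerate start, its total cost is $O(Nr^2(\log_c(8\kappa)+\log\log r))$. This removes the term $Nnr$ from their estimate and needs no special initialization.

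## 6 | CONCLUSION

We have determined the worst-case number of exchanges in locally maximum volume search up to an additive term $O(r\log\log r)$. To that accuracy, starting from column pivoting does not improve on an arbitrary nondegenerate start, and no exchange rule improves on the greedy one. Selecting extra columns does reduce the count, from $r\log_cr$ to $r\log_c\frac n{n-r+1}$. We do not claim that the additive term is sharp. For fixed $c$ and bounded $\kappa$ it dominates, and there our result is only an upper bound.

## APPENDIX

## A PROOF OF LEMMA 4

Put $u_j(\varphi)=\sin((j+1)\varphi)/\sin\varphi$. Under the density $\frac2\pi\sin^2\varphi$ on $(0,\pi)$, we have
$$\mathbb Eu_j=0\quad(j\ge1),\qquad\mathbb Eu_j^2=1,\qquad\mathbb E\sin^{-2}\varphi=2.$$
The event $\sin\varphi<m^{-1/2}$ has probability at most $2/m\le1/2$. Condition on its complement. Using the Cauchy–Schwarz inequality for the first bound, we obtain for $j\ge1$
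$$|\mathbb Eu_j|\le\frac3{\sqrt m},\qquad\mathbb Eu_j^2\le2,\qquad|u_j|\le\sqrt m,\qquad\mathbb E\sin^{-2}\varphi\le4.$$

Draw $\varphi_1,\dots,\varphi_m$ independently from the conditioned distribution. Let $H$ be the orthogonal matrix of the discrete cosine transform, so $\|H\|_{\max}\le\sqrt{2/m}$. Set
$$A=H\operatorname{diag}(2\cos\varphi_z)H^T,\qquad\text{so that}\qquad(U_j)_{xy}=\sum_zH_{xz}H_{yz}u_j(\varphi_z).$$

**Property (c).** Clearly $\|A\|_2<2$. The squared length of any column of any $U_j$ is at most $\frac2m\sum_z\sin^{-2}\varphi_z$. This variable has mean at most $8$, so it is less than $36$ with probability at least $7/9$.

**Property (a).** For $j\ge1$, the sum defining $(U_j)_{xy}$ has mean at most $3/\sqrt m$ in modulus and variance at most $4/m$. Its centred terms are bounded by $4/\sqrt m$. Bernstein's inequality gives
$$\mathbb P\Bigl(|(U_j)_{xy}|\ge\frac{3+\lambda}{\sqrt m}\Bigr)\le2\exp\Bigl(-\frac{\lambda^2}{8+8\lambda/3}\Bigr).$$
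Take a union bound over the $m^2T$ entries. It shows that some $A$ satisfies (c) and
$$\|U_j\|_{\max}\le\varepsilon_0=K_1m^{-1/2}\ln(mT)\qquad(1\le j\le T),$$
where $K_1$ is an absolute constant. Fix this $A$.

**Property (b).** For $j=0$, the entries in (b) are at most $\varepsilon_0$ in modulus. For $j\ge1$, conjugate $A$ by a uniformly random permutation, which preserves (a) and (c). Up to relabelling, the entries of $AP_kU_j$ become
$$\sum_{z\in\mathcal Z}A_{xz}(U_j)_{zy},$$
where $\mathcal Z$ is a uniformly random set of $k$ indices. The mean of this sum is $\frac km(AU_j)_{xy}$, and each term has modulus at most $\varepsilon_0^2$.

By Hoeffding's inequality for sampling without replacement [13], the sum deviates from its mean by $\lambda\varepsilon_0^2\sqrt m$ or more with probability at most $2e^{-\lambda^2/2}$. There are at most $m^3T$ nontrivial choices of $(x,y,j,k)$. Hence, for some permutation, all deviations are
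$$O\bigl(\varepsilon_0^2\sqrt{m\ln(mT)}\bigr)=O\bigl(m^{-1/2}\ln^{5/2}(mT)\bigr).$$

For large $K_0$, all inequalities in (a)–(c) hold strictly. A small symmetric perturbation of $A$ preserves them and removes any zero entries. □

## References

1. Osinsky A. Volume-based subset selection. Numerical Linear Algebra with Applications. 2024;**31**(1):e2525.
2. Goreinov SA, Oseledets IV, Savostyanov DV, Tyrtyshnikov EE, and Zamarashkin NL. How to find a good submatrix. In: Matrix Methods: Theory, Algorithms, Applications. World Scientific; 2010. p. 247–256.
3. Gu M, and Eisenstat SC. Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM Journal on Scientific Computing. 1996;**17**(4):848–869.
4. Damle A, Glas S, Townsend A, and Yu A. How to reveal the rank of a matrix? arXiv:2405.04330; 2024.
5. Osinsky A, and Kozyrev I. Subset selection for matrices by column exchange. arXiv:2604.14418; 2026.
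6. Madan V, Singh M, Tantipongpipat U, and Xie W. Combinatorial algorithms for optimal design. In: Proceedings of COLT; 2019.
7. Khachiyan LG. Rounding of polytopes in the real number model of computation. Mathematics of Operations Research. 1996;**21**(2):307–320.
8. Murota K. Discrete Convex Analysis. Philadelphia: SIAM; 2003.
9. Anari N, Liu K, Oveis Gharan S, Vinzant C, and Vuong TD. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. In: Proceedings of STOC; 2021.
10. Çivril A, and Magdon-Ismail M. On selecting a maximum volume sub-matrix of a matrix and related problems. Theoretical Computer Science. 2009;**410**(47–49):4801–4811.
11. Di Summa M, Eisenbrand F, Faenza Y, and Moldenhauer C. On largest volume simplices and sub-determinants. arXiv:1406.3512; 2014.
12. Sodin S. Random matrices, nonbacktracking walks, and orthogonal polynomials. Journal of Mathematical Physics. 2007;**48**:123503.
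13. Hoeffding W. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association. 1963;**58**(301):13–30.
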